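# Domain Adaptation in Polynomial Time: How Much Quality Can Quantity Buy?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Domain Adaptation learner is trained on a source distribution and tested on a different target distribution. Suppose that the two share their labeling rule, and that the source gives every set at least $C$ times its target weight. Ben-David, Shalev-Shwartz and Urner asked for which learners a larger source sample can then replace the target sample with no loss in the error guarantee. We study this question for learners that run in polynomial time.

We first prove a law for every class of labeling rules: on tasks with small Bayes error, if $e$ is the best error efficiently attainable from target data, then the best error efficiently attainable from source data is exactly $\min\{e/C,1/2\}$. For halfspaces with Massart noise $\eta$, we show under a sub-exponential Learning with Errors assumption that this value is $\min\{\eta/C,1/2\}$. The bound persists when the learner may query almost as many target labels as it would need with no source data at all.

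For $k$-sparse regression with a Gaussian target, quantity does compensate. We give an efficient learner that replaces $n$ target examples by $\tilde O\big(\frac nC\min\{\frac1C,1+\frac k{\sqrt n}\}\big)$ source examples, and we prove a matching lower bound for statistical query learners. Exhaustive search needs only $\tilde O(n/C)$.

## Introduction

Labeled data from the distribution on which a predictor will be used is often scarce, while data from related distributions is plentiful. *Domain Adaptation* (DA) is the problem of learning from such a *source* distribution so as to predict well on a *target* distribution.

(Ben-David, Shalev-Shwartz, and Urner 2012) posed this as a question of exchange: can many source examples do the work of a few target examples? They assumed a common labeling rule and a lower bound $C$ on the ratio of source weight to target weight. Under these assumptions the target error of any predictor is at most $1/C$ times its source error. That bound is of little use when a learner's error does not tend to zero. They showed that the Nearest Neighbor rule avoids the factor $1/C$, at a sample size exponential in the dimension, and left open which other algorithms do.

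The question is sharpest for computationally efficient learners. A learner that approaches the Bayes error keeps this property under a bounded shift (see Observation 5). But efficient learners often stop short of the Bayes error, or depend on a well-conditioned input distribution. One would hope that polynomially more source data, perhaps with unlabeled target data, preserves their guarantees too. We give three results on this question.

The first applies to every class of labeling rules. On tasks with small Bayes error, the elementary $1/C$ bound is exactly optimal for efficient learners (Theorem 7). In this regime quantity compensates for quality only when the attainable error is $0$ or $1/2$, and unlabeled target data does not change the attainable error.

The second concerns halfspaces with margin $\gamma$ and Massart noise of rate $\eta$. Here $\tilde O(\gamma^{-2})$ target examples suffice to come close to error $\eta$ in polynomial time. Source examples alone suffice to approach the Bayes error if time is unlimited. We prove, under a sub-exponential Learning with Errors (LWE) assumption, that no efficient learner beats $\min\{\eta/C,1/2\}$ (Theorem 9). This holds with any polynomial number of labeled source examples and unlabeled target examples, and with $\gamma^{-2+\epsilon}$ target labels of the learner's choice. So the source data contains all the information needed, yet it does not lower the exponent of the number of target labels that an efficient learner requires.

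The third concerns $k$-sparse linear regression with a standard Gaussian target, where the issue is the rate of exchange. From $m$ source examples, exhaustive search attains excess error $\tilde O(k/(Cm))$, and the usual analysis of $\ell_1$ methods gives $\tilde O(k/(C^2m))$. We give a polynomial-time learner whose excess error, up to logarithmic factors, is

$$\rho(m)=\frac{k}{Cm}\cdot\min\Big\{\frac1C,\;1+\frac{k^2}{Cm}\Big\}\qquad(1)$$

(Theorem 11). We show that no efficient statistical query learner does better (Theorem 12). This lower bound is unconditional, but it is limited to that model of computation.

**Related work** Without limits on computation, the value of source data is well understood for many models. See (Kpotufe and Martinet 2018) for smooth classification and (Ma, Pathak, and Wainwright 2023) for kernel regression, where $m$ source examples are worth about $Cm$ target examples. (Amortila, Cao, and Krishnamurthy 2024) avoid the factor $1/C$ in misspecified regression, and they raise the question of computational cost. (Ben-David and Urner 2012) prove information-theoretic lower bounds for rich labeling classes. Our hard tasks are statistically easy.

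On the computational side, (Pagnoni, Gramatovici, and Liu 2018) note that efficient noise-free PAC learning survives a bounded shift, and (Adil and Błasiok 2025) give efficient methods for structured marginals. The hardness results of (Kalai and Kanade 2021) and (Klivans et al. 2026) concern arbitrary shifts and learners that may abstain. In our halfspace tasks the density ratio is bounded by a constant in both directions.

(Diakonikolas, Gouleakis, and Tzamos 2019) learn Massart halfspaces efficiently to error $\eta+\epsilon$. (Nasser and Tiegel 2022) show that $\eta$ is optimal for statistical query learners. (Diakonikolas et al. 2022) derive a lower bound of $\Omega(\eta)$ from sub-exponential LWE. We borrow their ideas of randomizing the period of an LWE distribution, deleting boundary cases, and lifting a polynomial threshold to a halfspace. Our construction has a likelihood ratio of at most $1+o(1)$ wherever the two classes overlap, which gives the sharp constant. To our knowledge, a reduction attaining this constant is new even for $C=1$. Theorem 7 adapts the proof of the hard-core lemma of (Impagliazzo 1995), with the rounding rule of (Holenstein 2005).

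Computational gaps for sparse regression with ill-conditioned designs appear in (Zhang, Wainwright, and Jordan 2014), (Kelner et al. 2024) and (Buhai, Ding, and Tiegel 2024). The last two hide a sparse direction of low variance, as we do. (Kelner et al. 2023) use reweighting to speed up sparse recovery when extra rows are added to a good design. These works do not give the rate (1). Our lower bound uses the correlation method of (Feldman et al. 2017) and (Diakonikolas, Kane, and Stewart 2017).

**Notation and basic definitions** We write $P_S,P_T$ for the source and target distributions over $\mathcal X\times\{0,1\}$ and $D_S,D_T$ for their marginals. The *labeling rule* of a distribution is $l(x)=\Pr[y=1\mid x]$. Classifiers may be randomized. We let $\mathrm{Err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$ and denote the Bayes error by $\mathrm{opt}(P)$. We write $u_+=\max\{u,0\}$. Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken entrywise.

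**Definition 1** (Efficient DA learner)**.** A *DA learner* draws labeled examples from $P_S$ and unlabeled examples from $D_T$, and outputs a predictor. It is *conservative* if it draws nothing from $D_T$. It is *efficient* if both the learner and its predictor run in time polynomial in the size parameters of the task.

In the classification results, the weight ratio, the noise rate and the accuracy are constants, on which the polynomial may depend arbitrarily.

## Properties of the tasks

### Covariate shift and weight ratio

**Definition 2** ($C$-task)**.** For $C\in(0,1]$, a pair $(P_S,P_T)$ is a *$C$-task* if both distributions have the same conditional law of $y$ given $x$, and $D_S(A)\ge C\,D_T(A)$ for all measurable $A$.

In $\mathbb R^d$, the monotone class theorem shows that it is equivalent to require the inequality for all axis-aligned boxes. This is the condition under which Nearest Neighbor was shown to succeed. A $1$-task is an ordinary learning task.

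### Massart noise

**Definition 3** (Massart halfspace)**.** A distribution of labeled points in the unit ball of $\mathbb R^d$ is *$(\eta,\gamma)$-Massart* if there is a unit vector $w$ such that, for all $x$ in the support, $|\langle w,x\rangle|\ge\gamma$ and $\Pr\big[y\ne\mathbf 1[\langle w,x\rangle>0]\mid x\big]\le\eta$.

The size parameters are $d$, $1/\gamma$ and the bit length of the points. For $\eta<1/2$, an efficient learner attains error $\eta+\epsilon$ on every such distribution from $\tilde O(\gamma^{-2}\epsilon^{-2})$ of its examples (Chandrasekaran et al. 2024; Diakonikolas and Zarifis 2024).

### The hardness assumption

Let $q$ be a modulus and $\chi$ a distribution on the integers. A *secret* is a vector $s\in\{0,1\}^{r-1}\times\{1\}$. An *LWE sample* for $s$ is a vector $z\in\mathbb Z_q^r$ whose first $r-1$ coordinates are uniform, and whose last coordinate is determined by $\langle z,s\rangle\equiv e\pmod q$ for an independent $e\sim\chi$.

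**Assumption 4** (Sub-exponential LWE)**.** There are a constant $\beta>1/2$, moduli $r^6\le q\le\mathrm{poly}(r)$, and distributions $\chi$ supported on $[-q/r^5,q/r^5]$, such that circuits of size $2^{r^\beta}$ have advantage $o(1)$ in distinguishing LWE samples for a uniformly random secret from uniform vectors in $\mathbb Z_q^r$.

This is the binary-secret form of the problem of (Regev 2009). The reductions from the standard form lose a logarithmic factor in the dimension and a polynomial factor in the noise (Brakerski et al. 2013; Micciancio 2018). Only Theorem 9 uses the assumption.

## A baseline for DA learning

The first inequality below is due to (Ben-David, Shalev-Shwartz, and Urner 2012). Both follow by integrating a nonnegative function of $x$ against $D_T\le D_S/C$.

**Observation 5.** *For every $C$-task and every classifier $h$,*

$$\mathrm{Err}_{P_T}(h)\le\frac{\mathrm{Err}_{P_S}(h)}{C}\qquad\text{and}\qquad \mathrm{Err}_{P_T}(h)-\mathrm{opt}(P_T)\le\frac{\mathrm{Err}_{P_S}(h)-\mathrm{opt}(P_S)}{C}.$$

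For Massart halfspaces, the second inequality shows that empirical risk minimization on $O(d/(C\epsilon)^2)$ source examples has expected target error at most $\mathrm{opt}(P_T)+\epsilon$. The first gives an efficient conservative learner with target error $\eta/C+\epsilon$. A coin flip has error $1/2$.

## General DA-learning in polynomial time

In this section we show that the first inequality cannot be improved, whatever the class of labeling rules. Let $\mathcal L=(\mathcal L_d)$, where $\mathcal L_d$ is any set of labeling rules on bit strings of length $\mathrm{poly}(d)$.

**Definition 6** (Attainable error)**.** A number $a$ is *attainable at ratio $C$* if there are a $\delta>0$ and an efficient DA learner that, for all large $d$, has expected target error at most $a$ on every $C$-task with labeling rule in $\mathcal L_d$ and $\mathrm{opt}(P_S)\le\delta$. Let $e_C(\mathcal L)$ be the infimum of these numbers.

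**Theorem 7.** *For every $\mathcal L$ and every $C\in(0,1]$,*

$$e_C(\mathcal L)=\min\{e_1(\mathcal L)/C,\;1/2\}.$$

The idea is that a DA learner can be boosted. Boosting reweights examples according to their labels, which may take the labeling rule out of $\mathcal L$. With a DA learner we can present the reweighted points as the *unlabeled* target sample and leave the labeled sample untouched.

*Proof.* Observation 5 and the coin flip give "$\le$". For the converse, let $C<1$, and let a learner $\mathcal A$ attain $a<1/2$ at ratio $C$ with parameter $\delta$. Fix $0<\epsilon<\min\{\delta,1-C\}$. We construct an efficient learner with expected error at most $aC+O(\epsilon/(1-2a))$ on every $P$ with rule in $\mathcal L_d$ and $\mathrm{opt}(P)\le\epsilon$. This gives $e_1\le aC$, as required.

*The learner.* Let $\psi(u)=\ln(1+\mathrm e^u)$, so that $\psi(u)\ge u_+$, $0<\psi'<1$ and $\psi''\le1/4$. There are $T=\lceil\epsilon^{-2}\rceil$ rounds. Round $i$ produces a classifier $h_i$ and a number $t_i\in\{0,a\}$. Write $M_i=\mathbf 1[h_i(x)\ne y]$. The expectation $\mathbb E_P$ is over the example and the coins of the classifiers. In round $i$ put

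$$w=\psi'\Big(\epsilon\sum_{j<i}(M_j-t_j)\Big).$$

Compute an empirical estimate $\hat\mu$ that is within $\epsilon$ of $\mathbb E_Pw$ with probability $1-\epsilon$. Let $\kappa\in[0,1]$ be minimal with $\hat\mu+\kappa(1-\hat\mu)\ge C+\epsilon$, and put $w'=w+\kappa(1-w)$. Set $t_i=a$ if $\kappa=0$, and $t_i=0$ otherwise.

Obtain $h_i$ by running $\mathcal A$ with source $P$. To generate its target points, draw examples from $P$, keep each with probability $w'$, and erase the label.

*One round.* Suppose the estimate is accurate. Then $\mu'=\mathbb E_Pw'\ge C$, and $\mu'\le C+2\epsilon$ if $\kappa>0$. The sampling can therefore be cut off after polynomially many draws with failure probability at most $\epsilon$, in which case $h_i$ is arbitrary.

Let $P_T$ have the marginal $D_T$ just described and the labeling rule of $P$. The measure $\mu'D_T$ is dominated by the marginal of $P$, so $(P,P_T)$ is a $C$-task and $\mu'\mathrm{opt}(P_T)\le\epsilon$. If $f$ is the Bayes classifier, then

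$$\mathbb E_P[wM_i]\le\mathbb E_P[w'M_i]\le\mu'\Pr_{D_T}[h_i\ne f]+\epsilon\le\mu'\,\mathrm{Err}_{P_T}(h_i)+2\epsilon .$$

Define $Z_i=Ct_i+\mathbb E_P[w(M_i-t_i)]\in[-1,1]$. If $\kappa=0$, then $Z_i\le aC+\mu'(\mathrm{Err}_{P_T}(h_i)-a)+2\epsilon$. If $\kappa>0$, then $Z_i\le(C+2\epsilon)\mathrm{Err}_{P_T}(h_i)+2\epsilon$. In both cases, and including the failure events, the expectation of $Z_i$ given the earlier rounds is at most $aC+O(\epsilon)$.

Let $\bar Z,\bar M,\bar t$ denote averages over the rounds. Martingale differences are orthogonal, so

$$\mathbb E(\bar Z-aC)_+\le O(\epsilon)+1/\sqrt T=O(\epsilon).$$

*Combining the rounds.* By Taylor's theorem, round $i$ increases $\mathbb E_P\,\psi\big(\epsilon\sum_j(M_j-t_j)\big)$ by at most $\epsilon(Z_i-Ct_i)+\epsilon^2/8$. The initial value is $\ln2$. Summing and dividing by $\epsilon T$ gives

$$\mathbb E_P(\bar M-\bar t)_+\le\bar Z-C\bar t+\epsilon .$$

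On input $x$, let $V$ be the fraction of the $h_i$ that vote $1$. Predict $1$ with probability $(V-\bar t)/(1-2\bar t)$, clipped to $[0,1]$. For either label, the probability of a mistake is the clipped value of $(\bar M-\bar t)/(1-2\bar t)$. Since $\bar t\le a$, the error is at most

$$C\,\frac{a-\bar t}{1-2\bar t}+\frac{(\bar Z-aC)_++\epsilon}{1-2a}.$$

The first term is at most $aC$ because $a<1/2$. Taking expectations completes the proof. □

Thus, for $C<1$, we have $e_C=e_1$ only if $e_1\in\{0,1/2\}$. This is consistent with the success of Nearest Neighbor, whose guarantee tends to zero with the Bayes error.

## DA learning of halfspaces

We now determine the attainable error for Massart halfspaces, and show that even labeled target data does not help until there is nearly enough of it to ignore the source. We begin by constructing the two class-conditional distributions. All $o(1)$ terms refer to $r\to\infty$ and are uniform in the secret.

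**Lemma 8.** *Let $q,\chi$ satisfy the bounds in Assumption 4. For large $r$ there are $\gamma_0=\exp(-O(\sqrt r\ln^3r))$ and $N\le1/\gamma_0$ with the following property. For every secret $s$ there are finitely supported distributions $D_0^s,D_1^s$ on the unit ball of $\mathbb R^N$ and a unit vector $w$ such that:*

1. *$|\langle w,x\rangle|\ge\gamma_0$ on both supports;*
2. *the halfspace $\langle w,x\rangle>0$ has weight $0$ under $D_0^s$ and weight $1-o(1)$ under $D_1^s$;*
3. *$D_1^s(x)\le(1+o(1))D_0^s(x)$ whenever $\langle w,x\rangle<0$;*
4. *a procedure that does not know $s$ and runs in time $\mathrm{poly}(1/\gamma_0)$ maps a bit $b$ and $r$ LWE samples to a draw from $D_b^s$. On uniform vectors, its output distribution does not depend on $b$. Both statements hold up to total variation distance $2^{-r}$.*

*Proof.* Put

$$\Delta=r^{-2},\qquad\tau=r^{-4},\qquad u=4\Delta\sqrt r\ln r,\qquad J=\lceil2u\ln r/\Delta\rceil=O(\sqrt r\ln^2r).$$

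For integers $|j|\le r$, let $F_j(t)=t-j-\Delta|t|$. This function increases with slope at least $2/3$. Let $c_j=j+o(1)$ be its zero. Define $\Omega_0=[-\Delta,\Delta]$ and

$$\Omega_1=\Big\{\omega:\ |\omega|\le\Big(1-\frac1{\ln r}\Big)\Delta,\quad|(1+\omega)c_j-j-u|>8\tau\ \text{ for all }|j|\le r\Big\}.$$

The condition for $j=0$ always holds. Every other $j$ removes an interval of length at most $32\tau$. Since $r\tau=o(\Delta)$, both sets have length $(2-o(1))\Delta$.

*The sampler.* Given $b$ and a sample $z$, draw $\zeta\in[0,1)^r$, $\xi\in[-\tau,\tau]$ and $\omega\in\Omega_b$ uniformly. Let $v$ be the vector

$$(z+\zeta)/q+(0,\dots,0,\,bu+\xi),$$

reduced modulo $1$ into $[-\frac12,\frac12)^r$. Put $x=v/(1+\omega)$. Accept if $x$ lies in the box $\|x\|_\infty<1/(2+2\Delta)$, and otherwise repeat with a new sample.

A rejection requires $|v_i|\ge\frac12-\Delta$ for some $i$. Each $v_i$ is uniform, except that $v_r=o(1)$ when $s=(0,\dots,0,1)$. So a rejection has probability at most $2r\Delta=2/r$. If $z$ is uniform, then $v$ is uniform, and the accepted $x$ is uniform on the box for both values of $b$.

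*The densities.* For an LWE sample, $v_1,\dots,v_{r-1}$ are independent and uniform, and

$$\langle v,s\rangle\equiv bu+\xi+(e+\langle\zeta,s\rangle)/q\pmod 1 .$$

The last term is at most $\sigma=2\tau/r$ in absolute value. Condition on everything but $\xi$ and recall that $s_r=1$. This shows that the density $f_b(v)$ is at most $1/(2\tau)$. It equals $1/(2\tau)$ if $\langle v,s\rangle-bu$ is within $\tau-\sigma$ of an integer, and it vanishes if the distance exceeds $\tau+\sigma$. Since $(1+\omega)^r=1+o(1)$, the accepted point has density

$$g_b(x)=\frac{1+o(1)}{2\Delta}\int_{\Omega_b}f_b((1+\omega)x)\,d\omega\qquad(2)$$

on the box. Let $t=\langle x,s\rangle$, so that $|t|\le r/2$, and let $j$ be the integer nearest to $t$. If $g_b(x)>0$, then $|t-j|=o(1)$ and

$$|(1+\omega)t-j-bu|\le2\tau\quad\text{for some }\omega\in\Omega_b.\qquad(3)$$

We draw five conclusions.

(i) If $g_0(x)>0$, then (3) gives $F_j(t)\le2\tau$. Hence $t\le c_j+3\tau$.

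(ii) If $g_1(x)>0$, then (3) and the definition of $\Omega_1$ give $(1+\omega)|t-c_j|>6\tau$. Hence $|t-c_j|\ge5\tau$.

(iii) If $g_1(x)>0$ and $t<c_j$, then $g_1(x)\le(1+o(1))g_0(x)$. Indeed, (ii) gives $F_j(t)\le-\tau$, while (3) gives $t-j\ge u-\Delta|t|-2\tau\ge\tau-\Delta|t|$. So $|t-j|\le\Delta|t|-\tau$. It follows that $t\ne0$ and that every $\omega$ with $|(1+\omega)t-j|\le\tau$ lies in $\Omega_0$. The integral in (2) is therefore at least $(\tau-\sigma)/(\tau|t|)$ for $b=0$. For $b=1$ it is at most $(\tau+\sigma)/(\tau|t|)$.

(iv) If $g_1(x)>0$ and $|j|>J$, then $t<c_j$. Indeed, $|t|\ge J$, so $F_j(t)\le u+2\tau-\Delta|t|/\ln r<0$.

(v) If $g_1(x)>0$ and $|t|\le\sqrt r\ln r$, then $t>c_j$, because $F_j(t)\ge u-2\tau-2\Delta|t|>0$. Since $\mathbb E|\langle v,s\rangle|\le\sqrt r$, Markov's inequality shows that this case has probability $1-o(1)$ under $g_1$.

*The halfspace.* The polynomial

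$$p(t)=-\prod_{|j|\le J}(t-c_j-4\tau)\big(t-j-\tfrac12\big)$$

has degree $D=4J+2$ and is positive exactly on the intervals $(c_j+4\tau,\,j+\frac12)$ with $|j|\le J$. By (i) and (ii), on both supports $t$ is at distance at least $\tau$ from every root. By (i), $p<0$ on the support of $g_0$. By (ii) and (iv), on the support of $g_1$ we have $p>0$ exactly when $t>c_j$. So (iii) and (v) give properties 2 and 3 for the densities, with the region $p>0$ in place of the halfspace.

Round each coordinate of $x$ to the nearest multiple of $\tau/r$. This moves $t$ by at most $\tau/2$, so it preserves the sign of $p$ and both properties, and it leaves $|p|\ge(\tau/2)^D$. Let $D_b^s$ be the law of $r^{-D}(1,x)^{\otimes D}$, a vector of norm at most $1$ in dimension $N=(r+1)^D$.

Each factor of $p(\langle x,s\rangle)$ is the inner product of $(1,x)$ with a vector of norm at most $r$. Let $w$ be minus the normalized tensor product of these vectors. Property 1 then holds with $\gamma_0=r^{-7D}\le(\tau/(2r^2))^D$.

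Finally, $r$ attempts all fail with probability at most $(2/r)^r$. Every random quantity that is compared or rounded has density at most $\mathrm{poly}(r)$, so $\mathrm{poly}(r)$ bits of precision reproduce the outcome except with probability $2^{-r-2}$. This gives property 4. □

**Theorem 9.** *Suppose Assumption 4 holds, and fix $\eta\in(0,1/2)$, $C\in(0,1]$ and $\epsilon>0$. Let $\mathcal A$ be an efficient DA learner that may also request the labels of $\gamma^{-2+\epsilon}$ of its target examples, chosen adaptively. Then for arbitrarily small $\gamma$ there is a $C$-task in dimension $d\le\gamma^{-2}$ such that:*

1. *source and target are $(\eta,\gamma)$-Massart and have Bayes error at most $\epsilon$;*
2. *$C\,D_T\le D_S\le D_T/C$;*
3. *the expected target error of $\mathcal A$ is at least $\min\{\eta/C,1/2\}-\epsilon$.*

*Proof.* Choose $p\in(0,\eta)$ such that $\pi=\min\{p/C,1/2\}$ is within $\epsilon/2$ of $\min\{\eta/C,1/2\}$. Fix $1/2<\beta'<\min\{\beta,1\}$. Put

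$$B=4^{\lceil r^{\beta'}\rceil},\qquad\gamma=\gamma_0/\sqrt B,\qquad d=BN\le\gamma^{-2}.$$

Since $1/\gamma_0=B^{o(1)}$, the learner requests $o(B)$ labels.

Split $\mathbb R^d$ into $B$ blocks, with secrets $s_1,\dots,s_B$. To draw from $D_b$, choose a uniform block $i$, fill it with a draw from $D_b^{s_i}$, and put zeros elsewhere. The source draws $b\sim\mathrm{Bernoulli}(p)$ and outputs $x\sim D_b$ with label $b$. Let $l$ be its labeling rule. The target has marginal $(1-\pi)D_0+\pi D_1$ and labeling rule $l$.

Since $p\le\pi\le1/2$, the ratio $D_S/D_T$ lies between $p/\pi\ge C$ and $(1-p)/(1-\pi)\le\pi/p\le1/C$. This proves property 2.

Concatenate the vectors $w$ of Lemma 8 and divide by $\sqrt B$. The resulting halfspace has margin $\gamma$. On its positive side $l=1$. On its negative side $l/(1-l)\le(1+o(1))\,p/(1-p)$, so $l\le\eta$ for large $r$. Its source error is $o(1)$, and by Observation 5 so is its target error. This proves property 1.

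Suppose that, for infinitely many $r$, the learner has expected error at most $\pi-\epsilon/2$ for all choices of secrets. Draw the secrets independently and uniformly, and run $\mathcal A$ to obtain $h$. Generate a test point from a uniform block $i$ and a bit $b\sim\mathrm{Bernoulli}(\pi)$. Let $F$ be the event that $\mathcal A$ requested a label in block $i$, or that $h$ does not output $b$ on the test point.

Both $b$ and the target label agree with the halfspace with probability $1-o(1)$. The index $i$ is independent of the training process. Hence

$$\Pr[F]\le\pi-\epsilon/2+o(1).$$

By averaging, we can preserve this bound while fixing $i$, the other secrets, the block of each training example, and all training examples outside block $i$ together with their labels. Hardwire these into a circuit.

Each remaining example is generated by drawing a bit and calling the sampler of Lemma 8 on LWE samples for $s_i$. No target label in block $i$ is needed, because a request for one already decides $F$. So a circuit of size $\mathrm{poly}(1/\gamma)=2^{O(r^{\beta'})}$ simulates the indicator of $F$ with total error $o(1)$.

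Give this circuit uniform vectors instead. Up to error $o(1)$, the test bit is now independent of everything that $\mathcal A$ and $h$ see. The circuit therefore outputs $1$ with probability at least $\min\{\pi,1-\pi\}-o(1)=\pi-o(1)$. Its advantage is $\epsilon/2-o(1)$, contradicting Assumption 4. □

The error bound matches the efficient learners described after Observation 5. The exponent $2$ is also optimal, since $\tilde O(\gamma^{-2})$ target labels give error close to $\eta$ without any source data.

For example, take $\eta=0.1$ and $C=0.2$. On these tasks an efficient learner trained on the target errs on at most about $10\%$ of the points. An unrestricted learner trained on the source errs on almost none. An efficient learner trained on the source cannot be guaranteed to beat a coin flip.

**Remark 1:** By Lemma 8, the source and target marginals in this construction are computationally indistinguishable when the secrets are random. Indeed, a distinguisher for a single block would break LWE, and a hybrid argument extends this to all blocks if the advantage in Assumption 4 is at most $2^{-r^\beta}$. Under that stronger assumption, no efficient test on unlabeled data detects the shift.

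## DA learning of sparse linear predictors

We turn to a problem where efficient learners do reach vanishing excess error. Let $y=\langle\theta,x\rangle+\xi$, where $\theta\in\mathbb R^d$ has at most $k$ nonzero entries and $\xi\sim N(0,1)$ is independent of $x$. The target marginal is $D_T=N(0,I)$. The source marginal is any unknown distribution with $D_S\ge C\,D_T$. The excess squared error of $\hat\theta$ on the target is $\|\hat\theta-\theta\|_2^2$. The learner knows $k$ and $C$.

A source sample of size $m$ contains about $Cm$ unmarked Gaussian examples. Least squares over all $k$-sparse vectors has total squared prediction error $O(k\ln d)$ on any design (Raskutti, Wainwright, and Yu 2011), so its excess target error is $\tilde O(k/(Cm))$. For $\ell_1$ methods, the other examples can add noise without adding information. Our learner uses a linear program that either finds a well-conditioned weighting of the sample or yields a filter for discarding examples.

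Put $L=4\ln(dm)$, and call $x$ *bounded* if $\|x\|_\infty^2\le L$. Let $\mathcal K=\{v:\|v\|_1\le2\sqrt k\|v\|_2\}$. We first record a weighted form of the standard bound for the Dantzig selector (Candès and Tao 2007; Bickel, Ritov, and Tsybakov 2009).

**Lemma 10.** *Let the weights $w_i\in[0,1]$ be independent of the noise and vanish on unbounded points, and let $W=\sum_iw_i$. Suppose that $\sum_iw_i\langle x_i,v\rangle^2\ge\mu\|v\|_2^2$ for all $v\in\mathcal K$, where $\mu>0$. Let $\hat\theta$ minimize $\|\theta'\|_1$ subject to*

$$\Big\|\sum_iw_ix_i\big(y_i-\langle\theta',x_i\rangle\big)\Big\|_\infty\le L\sqrt W .$$

*Then $\|\hat\theta-\theta\|_2^2\le16L^2kW/\mu^2$ with probability at least $1-2d\,\mathrm e^{-L/2}$.*

*Proof.* Each coordinate of $\sum_iw_ix_i\xi_i$ is Gaussian with variance at most $WL$, so $\theta$ is feasible with the stated probability. Then $\|\hat\theta\|_1\le\|\theta\|_1$. Hence at least half the $\ell_1$ norm of $v=\hat\theta-\theta$ lies on the support of $\theta$, and $v\in\mathcal K$. Since both vectors are feasible,

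$$\mu\|v\|_2^2\le\sum_iw_i\langle x_i,v\rangle^2\le2L\sqrt W\|v\|_1\le4L\sqrt{kW}\|v\|_2.\qquad\square$$

**Theorem 11.** *There are an absolute constant $K$ and an efficient conservative learner such that, if $Cm\ge KkL^2$, then from $2m$ source examples the learner outputs $\hat\theta$ with $\|\hat\theta-\theta\|_2^2\le KL^6\rho(m)$ with probability at least $0.9$. Here $\rho$ is the rate in (1).*

*Proof.* For a matrix $A$, let $f_A(x)=\langle A,xx^\top-I\rangle$. On the bounded points among the first $m$ examples, solve the pair of linear programs

$$V=\max_{0\le w_i\le1}\Big[\sum_iw_i-8k\Big\|\sum_iw_i(x_ix_i^\top-I)\Big\|_\infty\Big]=\min_{\|A\|_1\le8k}\ \sum_i\big(1-f_A(x_i)\big)_+ .$$

The equality is the minimax theorem applied to $\sum_iw_i(1-f_A(x_i))$.

*Case 1: $V\ge Cm$.* The learner applies Lemma 10 with the maximizing weights. They satisfy $W\ge Cm$ and $\|\sum_iw_ix_ix_i^\top-WI\|_\infty\le W/(8k)$. For $v\in\mathcal K$,

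$$\sum_iw_i\langle x_i,v\rangle^2\ge W\|v\|_2^2-\frac W{8k}\|v\|_1^2\ge\frac W2\|v\|_2^2 .$$

The error is at most $64L^2k/(Cm)\le64L^2\rho(m)$.

*Case 2: $V<Cm$.* Let $A$ be the minimizer, and let $E$ be the set of bounded $x$ with $f_A(x)\le0$. The learner applies Lemma 10 to the last $m$ examples, with $w_i=\mathbf 1[x_i\in E]$. We bound $W$ and $\mu$.

To bound $W$, we use the sampling argument of (Schapire et al. 1998). Write $A$ as the mean of a random matrix that is either zero or has a single nonzero entry $\pm8k$. Let $A'$ be the average of $T$ independent copies. By Hoeffding's inequality, some $T=O(k^2L^3)$ ensures that

$$\Pr\big[|f_{A'}(x)-f_A(x)|>1/4\big]\le1/m\quad\text{for every bounded }x .$$

There are at most $(2d^2+1)^T$ possible matrices $A'$. For each, let $E'$ be the set of bounded $x$ with $f_{A'}(x)\le1/4$. By the multiplicative Chernoff bound and a union bound, with probability $0.99$ all of them satisfy

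$$m\,D_S(E')\le2\,\#\{i\le m:x_i\in E'\}+O(k^2L^4).$$

At most $2V$ bounded points of the first half have $f_A\le1/2$. Taking the expectation over $A'$ therefore gives $m\,D_S(E)-1\le2(2V+1)+O(k^2L^4)$. By Markov's inequality on the second half, with probability $0.99$,

$$W\le\min\{m,\;O(Cm+k^2L^4)\}.\qquad(4)$$

To bound $\mu$, note that under $D_T$ the function $f=f_A$ is a quadratic polynomial with mean zero. Gaussian hypercontractivity gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$, and Hölder's inequality then gives $\mathbb E|f|\ge(\mathbb Ef^2)^{1/2}/9$. Since $\mathbb E(-f)_+=\mathbb E|f|/2$, the Cauchy–Schwarz inequality yields $\Pr[f\le0]\ge1/324$. Unbounded points have target weight at most $2d\,\mathrm e^{-L/2}$, so $D_T(E)\ge1/400$.

Let $G$ be $D_T$ conditioned on $E$. Then $D_S\ge(C/400)\,G$. So with probability $0.99$ the second half contains $n\ge Cm/800$ independent draws from $G$.

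Let $\kappa=1/2000$. Let $\varphi(u)$ be $0$ for $|u|\le\kappa$, $1$ for $|u|\ge2\kappa$, and linear in $|u|$ in between. Since $G\le400D_T$, every unit vector $v$ has $\mathbb E_G\varphi(\langle x,v\rangle)\ge1/2$. By symmetrization and contraction, the expected maximal deviation of the empirical mean of $\varphi(\langle x,v\rangle)$, over unit vectors $v\in\mathcal K$, is at most

$$\frac{8\sqrt k}{\kappa}\;\mathbb E\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_\infty=O\big(L\sqrt{k/n}\big),$$

where the $\sigma_i$ are random signs. For large $K$, with probability $0.99$ all these empirical means are at least $1/4$. As $u^2\ge\kappa^2\varphi(u)$, we may take $\mu=\kappa^2n/4=\Omega(Cm)$. Together with (4), Lemma 10 bounds the error by

$$O(L^6)\,\frac{k\min\{m,\;Cm+k^2\}}{(Cm)^2}=O(L^6)\,\rho(m).\qquad\square$$

We now show that each regime of (1) is necessary in the statistical query model. A *statistical query learner with sample size $m$* accesses the source by submitting functions $\phi(x,y)\in[0,1]$. If $p=\mathbb E_{P_S}\phi$, it receives an arbitrary number within $\max\{1/m,\sqrt{p(1-p)/m}\}$ of $p$. This is the VSTAT oracle of (Feldman et al. 2017). Unlabeled target data is of no use here, since $D_T$ is known.

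**Theorem 12.** *Let $d\ge2k^2$, and let $t$ be an integer with $1\le t\le k/2$. Consider a statistical query learner with sample size $m$ that makes at most $\sqrt C\,(d/2)^{(t+1)/2}/(64m)$ queries. There are a source $D_S\ge C\,D_T$, a $k$-sparse $\theta$ and valid oracle answers for which, with probability at least $1/2$,*

$$\|\hat\theta-\theta\|_2^2\ge\frac{\min\{1,\rho(m)\}}{2\cdot10^5\,t^3}.$$

*Proof.* Choose a prime in $[d/(2k),d/k]$. It is at least $\max\{k,\sqrt{d/2}\}$. Over the corresponding field, take the graphs of all polynomials of degree at most $t$ on $k$ fixed points. Their normalized indicator vectors form a set $\mathcal V\subseteq\mathbb R^d$ of at least $(d/2)^{(t+1)/2}$ unit vectors. These are $k$-sparse, and distinct ones have inner product in $[0,t/k]$. Put

$$\lambda=\max\Big\{C,\min\Big\{1,\frac{k^2}{64t^2m}\Big\}\Big\},\qquad c=\frac C\lambda,\qquad\alpha^2=\min\Big\{\frac14,\frac{k\lambda}{200\,tC^2m}\Big\}.$$

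Let $z\sim c\,N(0,1)+(1-c)\,N(0,c)$. For $v\in\mathcal V$, define a source $P_v$ with $\theta=\alpha v$ as follows. With probability $1-\lambda$, let $x=0$. Otherwise let $\langle x,v\rangle=z$, and let $x$ be an independent standard Gaussian orthogonally to $v$. The marginal dominates $\lambda c\,N(0,I)=C\,D_T$.

The reference distribution $P_0$ agrees with $P_v$ on $x=0$. On the remaining event it draws $x\sim N(0,I)$ and an independent $y$ distributed as $\alpha z+\xi$.

*Correlations.* Let $h_j$ be the orthonormal Hermite polynomials. With $y=\alpha z+\xi$, put $a_j=\mathbb E\big[(\mathbb E[h_j(z)\mid y])^2\big]$. Expanding the conditional density of $z$ given $y$ in these polynomials gives

$$\Gamma(v,v'):=\mathbb E_{P_0}\Big[\Big(\frac{dP_v}{dP_0}-1\Big)\Big(\frac{dP_{v'}}{dP_0}-1\Big)\Big]=\lambda\sum_{j\ge1}a_j\langle v,v'\rangle^j .$$

Given $y$ and the variance $\kappa\in\{1,c\}$ of its mixture component, $z$ is Gaussian with mean $\nu=\alpha\kappa y/(1+\alpha^2\kappa)$ and variance $s^2=\kappa/(1+\alpha^2\kappa)$. We need three estimates.

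First, the density of $y$ in the first component is at most $\mathrm e^{y^2/8}$ times its density in the second. So the first component has posterior probability at most $c\,\mathrm e^{y^2/8}$, and $|\mathbb E[z\mid y]|\le2c\alpha|y|\,\mathrm e^{y^2/8}$. In each component $y$ is a centered Gaussian of variance at most $5/4$, so $\mathbb E\,y^2\mathrm e^{y^2/4}<6$. Hence $a_1\le25c^2\alpha^2$.

Second, Jensen's inequality and Mehler's formula give

$$\sum_{j\ge0}2^{-j}a_j\le\mathbb E\sum_{j\ge0}2^{-j}h_j(z)^2=\frac2{\sqrt3}\,\mathbb E\,\mathrm e^{z^2/3}\le2 .$$

So $\sum_{j\ge2}a_ju^j\le8u^2$ for $0\le u\le1/2$.

Third, by convexity of the $\chi^2$ divergence and its formula for Gaussians, $\sum_ja_j\le\mathbb E[\mathrm e^{\nu^2}/s]\le2/\sqrt c$. Here we used that $s^2\ge4c/5$ and that, in each component, $\nu$ has variance at most $1/4$.

Thus $\Gamma(v,v)\le2/\sqrt C$. Let $v\ne v'$. If $c<1$, then $\lambda\le k^2/(64t^2m)$, and

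$$\Gamma(v,v')\le\lambda\big(25c^2\alpha^2t/k+8t^2/k^2\big)\le\frac1{4m}.$$

If $c=1$, then $(z,y)$ is jointly Gaussian and $a_j\le\alpha^{2j}$. So $\Gamma(v,v')\le2\lambda\alpha^2t/k\le1/(4m)$ in this case too.

*Queries.* Let the oracle answer $p_0=\mathbb E_{P_0}\phi$ whenever this is valid. If it is invalid for $P_v$, where $\phi$ has mean $p_v$, then

$$\mathrm{Var}_{P_0}\phi\le p_0(1-p_0)\le p_v(1-p_v)+|p_v-p_0|\le2m(p_v-p_0)^2 .$$

The variance is positive, since $P_v$ has a density with respect to $P_0$ and $p_v\ne p_0$. Let $S$ be a set of such $v$ on which $p_v-p_0$ has a fixed sign. By the Cauchy–Schwarz inequality,

$$\frac{|S|^2}{2m}\mathrm{Var}_{P_0}\phi\le\Big(\sum_{v\in S}(p_v-p_0)\Big)^2\le\Big(\frac{2|S|}{\sqrt C}+\frac{|S|^2}{4m}\Big)\mathrm{Var}_{P_0}\phi .$$

Hence $|S|\le8m/\sqrt C$, and the answer $p_0$ is invalid for at most $16m/\sqrt C$ vectors.

Fix the learner's coins and follow its run on the answers $p_0$. All these answers are valid for at least three quarters of $\mathcal V$. The vectors $\alpha v$ are at distance at least $\alpha$ from each other, so the output has squared error below $\alpha^2/4$ for at most one of them. Since $|\mathcal V|\ge4$, averaging over the coins gives a $v$ for which the error is at least $\alpha^2/4$ with probability at least $1/2$. Finally,

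$$\frac\lambda C\ge\frac1{128t^2}\min\Big\{\frac1C,\;1+\frac{k^2}{Cm}\Big\},$$

which yields the stated bound. □

If $m$, $1/C$ and the number of queries are polynomial in $d$, and $k$ is large, then a constant $t$ suffices. Theorems 11 and 12 then match up to logarithmic factors whenever $\rho(m)\le1$.

A target sample of size $n\ge k\,\mathrm{polylog}(d)$ gives error $\tilde\Theta(k/n)$. Solving $\rho(m)=k/n$ shows that the number of source examples needed per target example is, up to logarithmic factors,

$$\frac mn=\frac1C\,\min\Big\{\frac1C,\;1+\frac k{\sqrt n}\Big\}.$$

**Remark 2:** For $m\le k^2$, efficient statistical query learners lose a full factor $1/C$ against exhaustive search. For $k^2\le m\le k^2/C$, the error falls like $1/m^2$, because more data both averages out the noise and improves the filter. For $m\ge k^2/C$, the computational loss has disappeared.

## Conclusion and Open Questions

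A source sample can fail to replace a target sample for two reasons: **(1)** it may lack information about the target, or **(2)** the information may be too costly to extract. Covariate shift and a bounded weight ratio remove the first obstacle for the problems studied here. They do not remove the second.

When the best efficient error on tasks with small Bayes error is positive, a shift multiplies it by exactly $1/C$, up to the level of random guessing. For Massart halfspaces, under sub-exponential LWE, this persists until the learner has almost enough target labels to do without the source. For sparse regression, source data can replace target data efficiently, at a rate of exchange that moves from $1/C^2$ to $1/C$ as the sample grows.

Three questions remain open. What replaces Theorem 7 when the Bayes error is not small? Can Theorem 9 be based on a polynomial hardness assumption? Can Theorem 12 be extended from statistical query learners to all efficient learners by a reduction?
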